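\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{A short proof of the strength of the lifted projection-based formulation for the $p$-center problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the $p$-center problem, $p$ facilities must be placed so that the worst-served customer is as close to a facility as possible. Gaar and Sinnl projected the assignment variables out of the classical formulation and lifted the resulting cuts with the help of a lower bound. Their main theorem says that the best bound obtainable by repeated lifting equals the semi-relaxation bound of Elloumi, Labb\'e and Pochet.

We give a short and self-contained proof of this theorem. For each customer, we consider the demand that a fractional solution leaves uncovered, as a function of the radius. The semi-relaxation constrains the values of this function, and the lifted cuts constrain its integrals. The theorem follows because the function is positive up to some radius and nonpositive from there on. The same function also yields the projection theorem, the convergence of the lifting procedure, and the fact that one cut per customer suffices.

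\medskip
\noindent\textbf{Keywords:} location; $p$-center problem; lifting; semi-relaxation; fractional set cover
\end{abstract}

\section{Introduction}

The \emph{(vertex) $p$-center problem} (pCP) is the basic min-max model of discrete location science. An instance consists of a finite nonempty set $I$ of customers, a finite set $J$ of potential facility locations, distances $d_{ij}\geq 0$ for $i\in I$ and $j\in J$, and an integer $p$ with $1\leq p\leq |J|$. The task is to minimize $\max_{i\in I}\min_{j\in S}d_{ij}$ over all $S\subseteq J$ with $|S|=p$. The distances need not be metric. We write $D=\{d_1<\dots<d_K\}$ for the set of their values, and we let
\[
Y=\Big\{y\in[0,1]^J:\ \sum_{j\in J}y_j=p\Big\}.
\]
With opening variables $y_j$ and assignment variables $x_{ij}$, the classical integer programming formulation \citep[see][]{daskin} is
\begin{subequations}
\begin{alignat}{2}
\text{(PC1)}\qquad \min\quad & z \notag\\
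\text{s.t.}\quad & \sum_{j\in J}x_{ij}=1,\quad 0\leq x_{ij}\leq y_j \qquad && \forall i\in I,\ \forall j\in J \label{eq:assign}\\
& z\geq\sum_{j\in J}d_{ij}x_{ij} && \forall i\in I \label{eq:dist}\\
& y\in Y,\quad x,y\text{ binary}. \notag
\end{alignat}
\end{subequations}

Its linear programming (LP)-relaxation is weak, and better bounds come from set covering. A \emph{fractional set cover with radius $s$} is a vector $y\in[0,1]^J$ with
\begin{equation}\label{eq:cover}
\sum_{j\colon d_{ij}\leq s}y_j\geq 1\qquad\forall i\in I.
\end{equation}
It \emph{uses at most $p$ sets} if $\sum_{j\in J}y_j\leq p$.

\subsection{Contribution and outline}

\citet{gs22} derived from (PC1) an LP that turns a lower bound $LB$ for the pCP into a lower bound $\mathcal L(LB)\geq LB$. Their main theorem states that the least fixed point $LB^{\#}$ of $\mathcal L$ is the bound $LB^*$ of \citet{elp}.

In the numbering of the arXiv version, which we use throughout, their proof runs as follows. Two estimates on the cut coefficients (Lemmas~7 and~8) characterize the fixed points by fractional set covers (Theorem~9). A separate argument shows that $LB^{\#}\in D$ (Lemma~12). Solutions are then converted in both directions, using an observation of \citet{elp} on the structure of optimal solutions (Theorem~13).

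In this paper, we write each lifted cut as an integral of the uncovered demand of its customer. Both coefficient estimates then reduce to the sign of the integrand. The same sign gives the value of the semi-relaxation for every fixed $y$, so the separate argument for $LB^{\#}\in D$, the structural observation and the two conversions are no longer needed. We obtain Theorems~9 and~13, Corollary~10 and Lemma~12 of \citet{gs22} as one statement, Theorem~\ref{thm:main}. Its proof relies only on Lemma~\ref{lem:g} below and uses no result from the literature on the pCP.

We close this section with a review of earlier work. Section~\ref{sec:integral} introduces the integral form of the cuts and applies it to the projection. Section~\ref{sec:lifting} contains the main theorem and its consequences for the lifting procedure, and Section~\ref{sec:conclusions} gives conclusions.

\subsection{Literature review}

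The pCP goes back to \citet{hakimi}, and \citet{minieka} solved it through a sequence of set cover problems. \citet{elp} modeled the radius with one binary variable per distance value. Relaxing only the opening variables of their model gives the \emph{semi-relaxation}
\begin{subequations}
\begin{alignat}{2}
\text{(PCE-R)}\qquad LB^*=\min\quad & d_1+\sum_{k=2}^K(d_k-d_{k-1})u_k \label{eq:pceobj}\\
\text{s.t.}\quad & u_k+\sum_{j\colon d_{ij}<d_k}y_j\geq 1 && \forall i\in I,\ \forall k\in\{2,\dots,K\} \label{eq:pce}\\
& u_k\in\{0,1\} && \forall k\in\{2,\dots,K\} \notag\\
& 1\leq\sum_{j\in J}y_j\leq p,\quad y\in[0,1]^J.\qquad \notag
\end{alignat}
\end{subequations}
They computed $LB^*$ by a binary search over fractional set cover problems, and the equivalence of (ii) and (iii) in Theorem~\ref{thm:main} is due to them. \citet{ae} reached the same bound by repeatedly solving an LP-relaxation and raising all smaller distances to the current lower bound.

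The lifted cuts studied here are those of \citet{gs22}. The lifting and its set cover characterization were later extended to formulations with assignment variables for the $\alpha$-neighbor $p$-center problem \citep{gs23} and the $p$-$\alpha$-closest-center problem \citep{gjs}. The latter problem is the pCP for $\alpha=1$, and in this case \citet{gjs} identify their bound with $LB^{\#}$ by invoking the characterization of \citet{gs22}.

Our tools are classical. Expressing a distance through the radii at which a customer is uncovered is an instance of the layer-cake formula. In facility location, its discrete form goes back to \citet{cnw}, and it also underlies \eqref{eq:pceobj}. The unlifted cuts are the Benders cuts for uncapacitated facility location \citep{mw,fls}, and \citet{dae} derive them from such a layered model for the $p$-median problem. Thus the case $a=0$ of \eqref{eq:integral} below is known in substance. The number $r_i$ in Lemma~\ref{lem:g} is the distance to the critical location that \citet{fls} and \citet{gs22} use for separation. What we add is the observation that lifting just moves the starting point of the integration, and the proof that results from it.

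\section{An integral form of the optimality cuts}\label{sec:integral}

We first define the uncovered demand in Section~\ref{sec:demand}. In Section~\ref{sec:projection} we use it to prove the projection theorem, on which the main theorem does not depend.

\subsection{Uncovered demand}\label{sec:demand}

For a given $y\in Y$, the \emph{uncovered demand} of customer $i$ at radius $s\in\mathbb R$ is
\[
g_i(s)=1-\sum_{j\colon d_{ij}\leq s}y_j .
\]
It is at most one, and it is negative if the customer is covered more than once.

\begin{lemma}\label{lem:g}
Let $y\in Y$ and $i\in I$. There is an $r_i\in\{d_{ij}:j\in J\}$ such that
\begin{equation}\label{eq:sign}
g_i(s)>0\iff s<r_i .
\end{equation}
Furthermore, for all real $a\leq b$,
\begin{equation}\label{eq:integral}
a+\int_a^b g_i(s)\,ds=b-\sum_{j\colon d_{ij}<b}\big(b-\max\{a,d_{ij}\}\big)y_j .
\end{equation}
\end{lemma}

\begin{proof}
The step function $g_i$ is nonincreasing and right-continuous, jumps only at distances $d_{ij}$, and falls from $1$ to $1-p\leq 0$. This gives \eqref{eq:sign}. For \eqref{eq:integral}, integrate term by term: the part of $[a,b]$ on which $y_j$ is counted has length $b-\max\{a,d_{ij}\}$ if $d_{ij}<b$, and length zero otherwise.
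\end{proof}

We call $r(y)=\max_{i\in I}r_i\in D$ the \emph{radius} of $y$. By \eqref{eq:sign}, $y$ satisfies \eqref{eq:cover} if and only if $r(y)\leq s$. For binary $y$, the radius is the objective function value of $y$ in the pCP.

\subsection{Projection of the classical formulation}\label{sec:projection}

The formulation of \citet{gs22} without assignment variables is
\begin{alignat}{2}
\text{(PC2)}\qquad \min\quad & z\notag\\
\text{s.t.}\quad & z\geq d_{ij}-\sum_{j'\colon d_{ij'}<d_{ij}}(d_{ij}-d_{ij'})y_{j'}\qquad && \forall i\in I,\ \forall j\in J \label{eq:cuts}\\
& y\in Y,\quad y\text{ binary}.\notag
\end{alignat}
The following is their Theorem~1. As in their proof, each customer is assigned greedily.

\begin{theorem}\label{thm:projection}
Let $y\in Y$ and $z\in\mathbb R$. Then \eqref{eq:cuts} holds if and only if some real $x$ satisfies \eqref{eq:assign} and \eqref{eq:dist}. That is, the LP-relaxation of \textup{(PC2)} is the projection of the LP-relaxation of \textup{(PC1)}.
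\end{theorem}

\begin{proof}
Since $y$ is fixed, we can treat each customer $i$ separately. By \eqref{eq:integral} with $a=0$, the right-hand side of \eqref{eq:cuts} is $\int_0^{d_{ij}}g_i(s)\,ds$. By \eqref{eq:sign}, it is largest for $d_{ij}=r_i$, where it equals $h_i=\int_0^\infty\max\{0,g_i(s)\}\,ds$. So it suffices to show that $h_i$ is the minimum of $\sum_j d_{ij}x_{ij}$ subject to \eqref{eq:assign}.

Every $x$ that satisfies \eqref{eq:assign} has
\[
\sum_{j\in J}d_{ij}x_{ij}
=\int_0^\infty\sum_{j\colon d_{ij}>s}x_{ij}\,ds
=\int_0^\infty\Big(1-\sum_{j\colon d_{ij}\leq s}x_{ij}\Big)ds\geq h_i,
\]
because the integrand is at least $0$ and at least $g_i(s)$. Now go through the locations by nondecreasing distance from $i$, and let $x_{ij}$ be the smaller of $y_j$ and the part of the unit demand not yet assigned. This satisfies \eqref{eq:assign}, as $p\geq1$, and makes the integrand equal to $\max\{0,g_i(s)\}$ for all $s$.
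\end{proof}

For binary $y$ we have $g_i=1$ below $r_i$, so $h_i=r_i$ and \eqref{eq:cuts} says $z\geq r(y)$. Hence (PC2) models the pCP.

\section{Strength of the lifted formulation}\label{sec:lifting}

We state the lifted LP in Section~\ref{sec:liftedcuts} and prove the main theorem in Section~\ref{sec:main}. Section~\ref{sec:procedure} treats the iterative lifting procedure, and Section~\ref{sec:onecut} the variant with one cut per customer.

\subsection{Lifted optimality cuts}\label{sec:liftedcuts}

For $LB\in\mathbb R$, the lifted LP of \citet{gs22} is
\begin{alignat}{2}
\text{(PCLB)}\quad \mathcal L(LB)=\min\ \ & z\notag\\
\text{s.t.}\ \ & z\geq d_{ij}-\!\!\sum_{j'\colon d_{ij'}<d_{ij}}\!\!\big(d_{ij}-\max\{LB,d_{ij'}\}\big)y_{j'}\quad && \forall i,j\colon d_{ij}>LB \label{eq:lifted}\\
& z\geq LB,\quad y\in Y.\notag
\end{alignat}
It is feasible and bounded, so the minimum is attained. Their best possible lower bound is defined as
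\[
LB^{\#}=\min\{LB\in\mathbb R:\ \mathcal L(LB)=LB\}.
\]
By \eqref{eq:integral} with $a=LB$ and $b=d_{ij}$, the cuts \eqref{eq:lifted} read
\begin{equation}\label{eq:liftedint}
z-LB\ \geq\ \int_{LB}^{d_{ij}}g_i(s)\,ds\qquad\forall i,j\colon d_{ij}>LB .
\end{equation}

\subsection{Comparison of the best possible lower bound with the semi-relaxation}\label{sec:main}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
For every $LB\in\mathbb R$, the following are equivalent:
\begin{enumerate}
\item[\textup{(i)}] $\mathcal L(LB)=LB$;
\item[\textup{(ii)}] some fractional set cover with radius $LB$ uses at most $p$ sets;
\item[\textup{(iii)}] $LB\geq LB^*$.
\end{enumerate}
Moreover, $LB^{\#}=LB^*=\min_{y\in Y}r(y)\in D$.
\end{theorem}

\begin{proof}
Raising entries of $y$ preserves \eqref{eq:cover} and \eqref{eq:pce}. As $1\leq p\leq|J|$, we may therefore restrict both (ii) and (PCE-R) to $y\in Y$. Then (ii) says that $r(y)\leq LB$ for some $y\in Y$.

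Fix $y\in Y$ in (PCE-R). The constraints \eqref{eq:pce} read $u_k\geq g_i(d_{k-1})$. By \eqref{eq:sign}, the cheapest feasible $u$ has $u_k=1$ exactly when $d_{k-1}<r(y)$, and then \eqref{eq:pceobj} telescopes to $r(y)$. Thus $LB^*=\min_{y\in Y}r(y)\in D$, and (ii) is equivalent to (iii).

Fix $y\in Y$ in (PCLB). The value $z=LB$ is feasible exactly when no integral in \eqref{eq:liftedint} is positive. If $r(y)\leq LB$, then by \eqref{eq:sign} no integrand is positive. If some $r_i>LB$, then the cut with $d_{ij}=r_i$ has a positive integrand on all of $[LB,d_{ij})$. Thus $z=LB$ is feasible exactly when $r(y)\leq LB$, and (i) is equivalent to (ii).

Hence the fixed points of $\mathcal L$ form the interval $[LB^*,\infty)$, whose least element is $LB^*$.
\end{proof}

Note that the boundary cases need no separate treatment. The proof applies as it stands if $LB^*\in\{d_1,d_K\}$, or if some customer has no location at distance more than $LB$.

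\subsection{Reaching the best possible lower bound}\label{sec:procedure}

Next we recover the validity of the lifting \citep[Theorem~6]{gs22} and show that iterating it leads exactly to $LB^*$.

\begin{corollary}\label{cor:procedure}
\leavevmode
\begin{enumerate}
\item[\textup{(a)}] If $LB$ is a lower bound for the pCP, then \textup{(PCLB)} is a relaxation of \textup{(PC2)}.
\item[\textup{(b)}] For every $LB\in\mathbb R$, we have $LB\leq\mathcal L(LB)\leq\max\{LB,LB^*\}$.
\item[\textup{(c)}] Started from any $LB\leq LB^*$, for example $LB=d_1$, the iteration $LB\gets\min\{d\in D:d\geq\mathcal L(LB)\}$ reaches $LB^*$ in at most $K$ steps and stays there.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $y\in Y$. Since $g_i\leq1$ everywhere and $g_i\leq0$ from $r(y)$ on, each integral in \eqref{eq:liftedint} is at most $\max\{0,r(y)-LB\}$. So $(y,z)$ is feasible for (PCLB) whenever $z\geq\max\{LB,r(y)\}$. Under the assumption of (a), every feasible solution of (PC2) has $z\geq r(y)\geq LB$, which proves (a). Choosing $y$ with $r(y)=LB^*$ proves (b).

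By (b) and $LB^*\in D$, the iteration in (c) never exceeds $LB^*$. Its values after the start lie in $D$, and by Theorem~\ref{thm:main} they increase strictly until they equal $LB^*$.
\end{proof}

\subsection{One inequality per customer}\label{sec:onecut}

For each customer $i$ that has a location at distance more than $LB$, let $j_i$ be a nearest such location. Let $\mathcal L'(LB)$ be the optimal value of (PCLB) when only the cuts \eqref{eq:lifted} for the pairs $(i,j_i)$ are kept. Together with Corollary~\ref{cor:procedure}(a), the next result gives Theorem~14 of \citet{gs22}.

\begin{corollary}\label{cor:onecut}
For every $LB\in\mathbb R$, we have $LB\leq\mathcal L'(LB)\leq\mathcal L(LB)$. Furthermore, $\mathcal L'(LB)=LB$ is equivalent to each of the statements \textup{(i)--(iii)} of Theorem~\ref{thm:main}.
\end{corollary}

\begin{proof}
The inequalities hold because we keep $z\geq LB$ and only remove cuts. As $g_i$ is constant on $[LB,d_{ij_i})$, the remaining cut of customer $i$ is
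\[
z-LB\geq(d_{ij_i}-LB)\,g_i(LB).
\]
For $z=LB$ it says $g_i(LB)\leq0$. A customer without a cut has $g_i(LB)=1-p\leq0$. So $\mathcal L'(LB)=LB$ if and only if some $y\in Y$ has $g_i(LB)\leq0$ for all $i\in I$, which is (ii).
\end{proof}

As a consequence, Corollary~\ref{cor:procedure}(c) also holds with $\mathcal L'$ in place of $\mathcal L$, by the same proof.

\section{Conclusions}\label{sec:conclusions}

We have derived the theorems of \citet{gs22} from one step function per customer. The unlifted cuts integrate the uncovered demand from zero, the lifted cuts integrate it from the current lower bound, and the semi-relaxation pays for every radius at which it is positive for some customer. Lifting therefore stops improving the bound at the first radius at which all demand can be covered fractionally, and this radius is the value of the semi-relaxation.

For further work, it could be interesting to see whether a similar integral form shortens the convergence proofs for the variants of the pCP studied by \citet{gs23} and \citet{gjs}.

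\end{document}
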